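\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\nn}[1]{\lVert #1\rVert_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{P}{\longrightarrow}}

\begin{document}

\title{A Short Geometric Proof of the Large System Error Formulas for Box-Relaxation in Correlated Massive MIMO Under Imperfect CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
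\maketitle

\begin{abstract}
We give a short, self-contained proof of Alrashdi's asymptotic formulas for the mean square error (MSE) and the bit error rate (BER) of the box-relaxation decoder with correlated receive antennas and an estimated channel. We exhibit one sublevel set of the decoder's loss, an ellipsoid, that the image of the box meets and that the image of every vector with the wrong MSE or BER avoids. Each of these two facts follows by inserting one explicit vector into Gordon's inequality. No auxiliary optimization is solved, and the limit of the optimal cost is never computed. The correlation matrix may be arbitrarily ill-conditioned and need not have a limiting spectrum.
\end{abstract}

\section{Introduction}
A massive multiple-input multiple-output (MIMO) receiver must detect many symbols at once, usually with correlated antennas and with channel state information (CSI) learned from pilots. Maximum-likelihood detection is too expensive at this scale. For binary phase shift keying (BPSK), a standard substitute is the box-relaxation optimization (BRO) decoder \cite{tan,yener}, which solves least squares over a cube and then takes signs.

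The exact asymptotic BER of this decoder was found in \cite{taxh,txh} for channels with independent and identically distributed (iid) Gaussian entries. Receive correlation was added in \cite{icc}, imperfect CSI in \cite{boxrls}, and both together by Alrashdi \cite{source}. These works use the convex Gaussian min-max theorem (CGMT) \cite{toh,tah}, as does the finer leave-one-out analysis of the iid case in \cite{hulu}.

The CGMT replaces the decoder by an auxiliary optimization (AO), and most of the effort goes into solving it. The proof outline in \cite{source} passes through nine forms of the AO. It imports from \cite{icc} the solution of a linear problem over the intersection of a sphere and a box, takes limits inside a min-max twice, and then passes from convergence of costs to convergence of minimizers.

In this work, we prove the theorems of \cite{source} without any of these steps. If a sublevel set of the loss contains one feasible point, then it contains every minimizer. It is therefore enough to find a level that some feasible point reaches and that no point with the wrong MSE or BER reaches. One test vector certifies the first property, and a second certifies the other. Apart from Gordon's inequality, whose short proof we include, the tools are the inequalities of Chebyshev and Cauchy--Schwarz and a separating hyperplane.

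Several ingredients are borrowed. The comparison inequality, and its use to show that a random set misses a fixed one, are due to Gordon \cite{gordon85,gordon88}. Applying it again to a dual problem to get the converse is Stojnic's idea \cite{stojnic}, and it also underlies the CGMT. Han and Ren \cite{hanren} study such two-sided intersection statements for Gaussian images of cones. Our test vectors have the familiar form of AO solutions \cite{txh,source}. Miolane and Montanari \cite{mm} use a stability property to locate the LASSO solution, and Lecu\'e and Shang \cite{ls} bound the AO of the LASSO by freezing each variable at a saddle point. What we add is the choice of the ellipsoid (Section~\ref{sec:ellipsoid}) and an elementary stability estimate for the box (Lemma~\ref{lem:stab}). Together they replace the analysis of the AO.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:concl} concludes. The appendices recall the proof of Gordon's inequality and justify two clarifications of the statement in \cite{source}.

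\section{System Model}\label{sec:model}
The model is that of \cite{source}. There are $n$ transmit and $m$ receive antennas, and the channel is $A=R^{1/2}H$. Here $H\in\R^{m\times n}$ has iid $\mathcal N(0,1)$ entries and $R=U\diag(r_j)U^\top$ is positive semi-definite, with $U$ orthogonal. A block of length $T$ carries $T_p\ge n$ pilots of power $\rho_p>0$ and $T_d=T-T_p$ data symbols of power $\rho_d>0$. When $x_0\in\{\pm1\}^n$ is sent, the receiver observes
\[
y=\sqrt{\rho_d/n}\,Ax_0+z,\qquad z\sim\mathcal N(0,I_m).
\]

\subsection{Channel Estimation}
From orthogonal pilots the receiver forms the linear minimum mean square error estimate $\widehat A$. Put $q=n/(T_p\rho_p)$. The matrices $\widehat A$ and $\Delta=\widehat A-A$ are independent of each other and of $z$. Their columns are iid centered Gaussian vectors with covariances $R_{\widehat A}=R(R+qI_m)^{-1}R$ and $R_\Delta=R-R_{\widehat A}$ \cite{kay}. Both covariances are diagonalized by $U$, with respective eigenvalues
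\begin{equation}\label{eq:eig}
\lambda_j=\frac{r_j^2}{r_j+q}\le r_j,\qquad \nu_j=\frac{q\,r_j}{r_j+q}\le q .
\end{equation}

\subsection{Symbol Detection via BRO}
The decoder computes
\begin{equation}\label{eq:bro}
\widehat x\in\argmin_{x\in[-1,1]^n}\big\|y-\sqrt{\rho_d/n}\,\widehat Ax\big\|^2,\qquad x^*=\sign(\widehat x),
\end{equation}
where any minimizer may be chosen and a zero entry counts as an error. Its performance is measured by
\[
\mathrm{MSE}=\frac1n\|\widehat x-x_0\|^2,\qquad \mathrm{BER}=\frac1n\,\#\{i:x_i^*\ne x_{0,i}\}.
\]

\section{Large System Analysis}\label{sec:main}
\begin{assumption}\label{as:1}
As $n\to\infty$, $m/n\to\beta\in(\frac12,\infty)$.
\end{assumption}
\begin{assumption}\label{as:2}
The powers are fixed, $T/n\to\tau\in(1,\infty)$, and $T_p/n\to\tau_p\in[1,\infty)$.
\end{assumption}
\begin{assumption}\label{as:3}
The correlation matrix satisfies $\frac1m\tr R=O(1)$ and $k:=\rank R\ge n/2$.
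\end{assumption}

Let $Q$ be the standard normal tail function. For $\mu>0$ set
\[
\varphi(\mu)=\frac12-Q(\mu)-\frac{\mu\exp(-\mu^2/2)}{\sqrt{2\pi}},\quad
F(\mu)=4\Big(Q(\mu)+\frac{\varphi(\mu)}{\mu^2}\Big),\quad
\Upsilon(\mu)=\frac{1-2Q(\mu)}{\mu}.
\]

\begin{theorem}[MSE of the BRO]\label{thm:mse}
Under Assumptions \ref{as:1}--\ref{as:3}, the problem
\begin{equation}\label{eq:scalar}
\min_{\mu>0}\ \sup_{\gamma>0}\ \frac1{2n}\sum_{j=1}^m\frac{\rho_d\lambda_jF(\mu)+\rho_d\nu_j+1}{\frac12+\frac{\lambda_j\sqrt{\rho_d}}{\gamma}}-\frac{\sqrt{\rho_d}}2\,\Upsilon^2(\mu)\,\gamma
\end{equation}
has a unique minimizer $\mu_*$, at which the supremum is attained, and
\[
|\mathrm{MSE}-F(\mu_*)|\pto0 .
\]
\end{theorem}

\begin{remark}\label{rem:basis}
In \cite{source}, $\nu_j$ is written $[R_\Delta]_{jj}$. This entry must be read in the eigenbasis $U$, to which the derivation there has rotated. In the antenna basis the formula would be false (Appendix~\ref{app:scope}).
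\end{remark}

\begin{theorem}[BER of the BRO]\label{thm:ber}
With the same assumptions and the same $\mu_*$,
\[
|\mathrm{BER}-Q(\mu_*/2)|\pto0 .
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}.

\begin{remark}\label{rem:rank}
The trace condition is the one in \cite{source}. No rank condition is stated there, but the derivation inverts the eigenvalue matrix of $R_{\widehat A}$, so it needs $k=m$. That case is covered by Assumption~\ref{as:3}, since $\beta>\frac12$. Appendix~\ref{app:scope} shows that our proof also covers $k<n/2$ whenever \eqref{eq:scalar} has a solution, except in a borderline case where the statement can fail.
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}
In both $\R^n$ and $\R^k$ we write $\ip{x}{x'}=x^\top x'/n$ and $\nn{x}^2=\ip xx$. The letters $c,C$ denote positive constants that do not depend on $n$, and ``w.p.a.1'' means with probability approaching one.

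\subsection{Technical Tool: Gordon's Inequality}
Let $G\in\R^{k\times n}$ have iid $\mathcal N(0,1/n)$ entries, and let $g\in\R^k$ and $h\in\R^n$ be independent standard Gaussian vectors. Given a deterministic continuous function $\psi$, put
\[
X(e,u)=\ip u{Ge}-\psi(u),\qquad Y(e,u)=\nn e\ip gu-\nn u\ip he-\psi(u).
\]

\begin{theorem}[Gordon \cite{gordon85,gordon88}]\label{thm:gordon}
For nonempty compact sets $\mathcal S\subset\R^n$ and $\mathcal U\subset\R^k$,
\begin{align}
\Prob\Big[\min_{e\in\mathcal S}\max_{u\in\mathcal U}X\le0\Big]&\le2\,\Prob\Big[\min_{e\in\mathcal S}\max_{u\in\mathcal U}Y\le0\Big],\label{eq:g1}\\
\Prob\Big[\max_{u\in\mathcal U}\min_{e\in\mathcal S}X\ge0\Big]&\le2\,\Prob\Big[\max_{u\in\mathcal U}\min_{e\in\mathcal S}Y\ge0\Big].\label{eq:g2}
\end{align}
\end{theorem}

The proof is recalled in Appendix~\ref{app:gordon}. We will take $\mathcal U$ to be the unit sphere and $\psi$ the support function of an ellipsoid. Informally, $Ge$ then behaves as if it could be any point of the ball with center $\nn e\,g$ and radius $\ip he$. We will choose the ellipsoid so that the best of these balls only just reaches it.

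\subsection{Reduction and the Scalar Equations}
Put $a_j=\rho_d\lambda_j$ and $\sigma_j^2=1+\rho_d\nu_j$, ordered so that $a_j>0$ exactly for $j\le k$. Sums over $j$ run up to $k$ unless marked otherwise. By \eqref{eq:eig}, $1\le\sigma_j^2\le C$ and $\bar a:=\frac1n\sum_ja_j\le C$.

The substitution $e_i=1-x_{0,i}x_i$ maps the cube onto $\mathcal K=[0,2]^n$. The residual in \eqref{eq:bro} becomes $\sqrt{\rho_d/n}\,\widehat A\diag(x_0)e$ plus the independent noise $z-\sqrt{\rho_d/n}\,\Delta x_0\sim\mathcal N(0,I_m+\rho_dR_\Delta)$. Multiply by $U^\top$ and drop the rows $j>k$, which do not involve $e$. The decoder then minimizes $L(Ge)$ over $\mathcal K$, where
\[
L(v)=\frac1{2n}\sum_ja_j(v_j-\omega_j)^2,\qquad\omega_j=\frac{\sigma_j\zeta_j}{\sqrt{a_j}},
\]
$G$ is as above, and $\zeta\sim\mathcal N(0,I_k)$ is independent of $G$. The two metrics become $\mathrm{MSE}(e)=\nn e^2$ and $\mathrm{BER}(e)=\frac1n\#\{i:e_i\ge1\}$.

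Let $\clip$ be the projection of $\R$ onto $[0,2]$, let $Z\sim\mathcal N(0,1)$, and put $p(\mu)=\frac12-Q(\mu)$. Integration by parts gives $\varphi(\mu)=\E[Z^2;0<Z<\mu]>0$ and
\begin{equation}\label{eq:moments}
F(\mu)=\E\big[\clip(2Z/\mu)^2\big]\le2,\qquad\Upsilon(\mu)=\frac{2p(\mu)}\mu=\E\big[Z\clip(2Z/\mu)\big]\le\sqrt{2/\pi}.
\end{equation}
Differentiation gives $F'=-8\varphi/\mu^3$ and $\Upsilon'=-2\varphi/\mu^2$, so $(\Upsilon^2)'=pF'$. For $s>0$ define
\[
\theta_j(s)=\frac{a_j}{a_j+s},\qquad\kappa(s)=\frac1n\sum_j\theta_j(s),\qquad M(\mu,s)=\frac1n\sum_j\theta_j(s)^2\Big(F(\mu)+\frac{\sigma_j^2}{a_j}\Big).
\]

\begin{lemma}\label{lem:scalar}
The equations
\begin{equation}\label{eq:fp}
\kappa(s)=p(\mu),\qquad M(\mu,s)=\Upsilon^2(\mu)
\end{equation}
have a solution $(\mu_*,s_*)$. The number $\mu_*$ is the unique minimizer of \eqref{eq:scalar}, and $\mu_*\le2\sqrt{\bar a}$.
\end{lemma}
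\begin{proof}
Since $\kappa$ decreases from $k/n\ge\frac12$ to $0$, the first equation defines a continuous function $s(\mu)$ on $(0,\infty)$. Along it, the second equation reads $M/\kappa^2=4/\mu^2$. By Cauchy--Schwarz and $\sum_j\theta_j^2\le(\sum_j\theta_j)^2$,
\[
1/\bar a\le M/\kappa^2\le n\max_{j\le k}\,(2+\sigma_j^2/a_j).
\]
So a solution exists by the intermediate value theorem, and $4/\mu_*^2\ge1/\bar a$.

With $s=\sqrt{\rho_d}\,\gamma/2$, the objective of \eqref{eq:scalar} and its derivatives are
\[
D=\frac1n\sum_{j=1}^m\frac{s(a_jF+\sigma_j^2)}{a_j+s}-s\Upsilon^2,\qquad\partial_sD=M-\Upsilon^2,\qquad\partial_\mu D=s(\kappa-p)F'.
\]
Here $M$ decreases in $s$, $p$ is strictly increasing, and $F'<0$. Hence $D(\mu_*,s)\le D(\mu_*,s_*)<D(\mu,s_*)$ for all $s>0$ and $\mu\ne\mu_*$, which proves the claim.
\end{proof}

From now on $\mu=\mu_*$, $p=p(\mu_*)$, $\Upsilon=\Upsilon(\mu_*)$ and $\xi=\sqrt{F(\mu_*)}$. Since $\mu\le C$, we have $\xi,\Upsilon\ge c$.

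\subsection{The Ellipsoid and the Two Test Vectors}\label{sec:ellipsoid}
Put $\epsilon=n^{-1/8}$ and $\delta=n^{-1/3}$, so that $n^{-1/2}\ll\delta\ll\epsilon^2\ll1$. We first adjust $s_*$ to the realized noise, leaving a slack $\delta$. Let
\[
N(s)=\frac1n\sum_j\theta_j(s)^2(\xi^2+\omega_j^2),\qquad\text{so that}\quad\E N(s)=M(\mu,s).
\]

\begin{lemma}\label{lem:s}
W.p.a.1 there is an $s>0$ with $N(s)=(\Upsilon-\delta)^2$ and $|\kappa(s)-p|\le\epsilon$.
\end{lemma}
\begin{proof}
Define $s_1<s_*<s_2$ by $\kappa(s_1)=p+\epsilon$ and $\kappa(s_2)=p-\epsilon$. The point $s_1$ exists for large $n$ because $k/n-p\ge Q(\mu)\ge c$. If $p\le\epsilon$, take $s_2=\infty$, where $N=\kappa=0$. By continuity, it suffices to show that $N(s_1)>(\Upsilon-\delta)^2>N(s_2)$.

For deterministic $s\ge s_*$, the bounds $\theta_j^2/a_j\le1/s$ and $\E N(s)\le1$ show that $N(s)$ has variance $\frac2{n^2}\sum_j(\theta_j^2\sigma_j^2/a_j)^2\le C/(ns)$. Thus
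\begin{equation}\label{eq:fluct}
N(s)=\E N(s)+(1+1/s)\,O_P(n^{-1/2}).
\end{equation}
Next let $(s,s')$ be $(s_1,s_*)$ or, if $s_2<\infty$, $(s_*,s_2)$. Put $t_j=\theta_j(s)-\theta_j(s')\in[0,1]$. Since $\theta_j(s')=a_j(1-\theta_j(s'))/s'\ge a_jt_j/s'$, we have $\theta_j(s)^2-\theta_j(s')^2\ge t_j^2\max\{1,a_j/s'\}$. Therefore
\begin{equation}\label{eq:gap}
N(s)-N(s')\ge\frac1n\sum_jt_j^2\Big(\xi^2+\frac{\zeta_j^2}{s'}\Big)\ge c\,\epsilon^2\Big(1+\frac1{s'}\Big).
\end{equation}
The last inequality holds both in mean and w.p.a.1, because $\frac1n\sum_jt_j^2\ge n\epsilon^2/m$ and $\frac1n\sum_jt_j^2(\zeta_j^2-1)=O_P(n^{-1/2})$.

The gap \eqref{eq:gap} dominates the fluctuation \eqref{eq:fluct} at $s'$, and $\E N(s_*)=\Upsilon^2$. So the first pair gives $N(s_1)>\Upsilon^2$ w.p.a.1. The second pair, with \eqref{eq:gap} taken in mean, gives $N(s_2)\le\Upsilon^2-c\epsilon^2/2<(\Upsilon-\delta)^2$ w.p.a.1.
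\end{proof}

For the rest of the proof we condition on an $\omega$ for which this $s$ exists, and write $\theta_j=\theta_j(s)$. All estimates below are uniform in such $\omega$. Define
\[
e^\circ_i=\clip(2h_i/\mu),\qquad u^\circ_j=\theta_j(\xi g_j-\omega_j),\qquad v^\circ=\xi g-u^\circ .
\]
The test vectors are $e^\circ$ and $u^\circ$. The ellipsoid and its support function are
\[
\mathcal E=\{v\in\R^k:L(v)\le\E_gL(v^\circ)+s\delta\},\qquad\psi(u)=\max_{v\in\mathcal E}\ip uv .
\]
They do not depend on $G$, $g$ or $h$.

\begin{lemma}\label{lem:test}
Let $\mathcal U=\{u\in\R^k:\nn u=1\}$ and $J(e)=\frac\mu2\nn{e^\circ}\big(\nn e-\nn{e^\circ}\big)-\ip h{e-e^\circ}$. Then
\begin{align}
\max_{u\in\mathcal U}Y(e^\circ,u)&<0\quad\text{w.p.a.1},\label{eq:hit}\\
Y(e,u^\circ)&\ge\Upsilon J(e)-o_P(1)\quad\text{uniformly in }e\in\mathcal K.\label{eq:miss}
\end{align}
\end{lemma}
\begin{proof}
Consider $\nn{u^\circ}^2$, $\ip g{u^\circ}$ and $L(v^\circ)/s=\frac1{2n}\sum_j\theta_j(1-\theta_j)(\xi g_j-\omega_j)^2$. Up to an additive constant, each has the form $\frac1n\sum_j(b_jg_j^2+b_j'\theta_j\omega_jg_j)$ with $|b_j|,|b_j'|\le3$. Since $\frac1n\sum_j\theta_j^2\omega_j^2\le N(s)\le1$, each has variance $O(1/n)$. Chebyshev's inequality and \eqref{eq:moments} now give, with errors $O_P(n^{-1/2})$,
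\begin{equation}\label{eq:lln}
\nn{u^\circ}\approx\Upsilon-\delta,\qquad\ip g{u^\circ}\approx\xi\kappa(s),\qquad\nn{e^\circ}\approx\xi,\qquad\ip h{e^\circ}\approx\Upsilon.
\end{equation}
Also $|L(v^\circ)-\E_gL(v^\circ)|\le s\delta$ w.p.a.1, and we work on this event.

Then $v^\circ\in\mathcal E$, so $\psi(u)\ge\ip u{v^\circ}$. For all $u\in\mathcal U$ it follows that
\[
Y(e^\circ,u)\le\big\lVert u^\circ+(\nn{e^\circ}-\xi)g\big\rVert_n-\ip h{e^\circ}=-\delta+O_P(n^{-1/2}),
\]
which proves \eqref{eq:hit}.

Since $a_j(v_j^\circ-\omega_j)=su_j^\circ$, convexity gives $s\ip{u^\circ}{v-v^\circ}\le L(v)-L(v^\circ)\le2s\delta$ for $v\in\mathcal E$. Thus $\psi(u^\circ)\le\ip{u^\circ}{v^\circ}+2\delta$, and
\[
Y(e,u^\circ)\ge(\nn e-\xi)\ip g{u^\circ}+\nn{u^\circ}\big(\nn{u^\circ}-\ip he\big)-2\delta .
\]
Insert \eqref{eq:lln} and $\kappa(s)=\mu\Upsilon/2+O(\epsilon)$. This gives \eqref{eq:miss}, uniformly because $\nn e\le2$ and $|\ip he|\le2\nn h=O_P(1)$.
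\end{proof}

\subsection{Stability on the Box}
Fix $\eta>0$. Let $\mathcal B$ be the closure of the set of $e\in\mathcal K$ for which $|\mathrm{MSE}(e)-F(\mu)|>\eta$ or $|\mathrm{BER}(e)-Q(\mu/2)|>\eta$.

\begin{lemma}\label{lem:stab}
There is a constant $b>0$, depending on $\eta$, such that $J\ge b^2$ on $\mathcal B$ w.p.a.1.
\end{lemma}
\begin{proof}
Let $e\in\mathcal K$ and $d=e-e^\circ$. Checking the cases $h_i<0$, $0\le h_i\le\mu$ and $h_i>\mu$ gives $(\frac\mu2e_i^\circ-h_i)d_i=\dist(h_i,[0,\mu])\,|d_i|$. Hence $J=\frac\mu2J_1+J_2$, where
\[
J_1=\nn{e^\circ}\nn e-\ip{e^\circ}e\ge0,\qquad J_2=\frac1n\sum_i\dist(h_i,[0,\mu])\,|d_i|\ge0 .
\]
The first term controls the direction of $e$, and the second controls its scale through the clipped coordinates. To quantify this, put $w_{il}=e_i^\circ e_l-e_l^\circ e_i$. Lagrange's identity gives
\[
\frac1{n^2}\sum_{i,l}w_{il}^2=2\big(\nn{e^\circ}^2\nn e^2-\ip{e^\circ}e^2\big)\le16J_1 .
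\]
Let $I=\{i:h_i\ge\mu+1\}$, so that $|I|\ge cn$ w.p.a.1. For $i\in I$ and any $l$ we have $2d_l=w_{il}+e_l^\circ d_i$, and so $d_l^2\le\frac12w_{il}^2+4|d_i|$. Summing over these pairs yields $\frac{|I|}n\nn d^2\le8J_1+4J_2$. Thus $\mu\nn d^2\le CJ(e)$.

Now fix $b\in(0,1)$ and suppose that $J(e)\le b^2$. The constants below do not depend on $b$, and the events depend on $h$ but not on $e$. W.p.a.1, at most a fraction $\mu+2b$ of the $h_i$ lie in $(-b,\mu+b)$. Use Cauchy--Schwarz on these indices and $J_2$ on the others:
\[
\frac1n\sum_i|d_i|\le\sqrt{\mu+2b}\,\nn d+\frac{J_2}b\le\sqrt{Cb^2+8b}+b\le C\sqrt b .
\]
Hence $|\mathrm{MSE}(e)-\mathrm{MSE}(e^\circ)|\le C\sqrt b$. The conditions $e_i\ge1$ and $e_i^\circ\ge1$ can disagree only if $|d_i|>b^{1/4}$ or $|h_i-\mu/2|\le\mu b^{1/4}/2$. W.p.a.1 each alternative holds for at most $Cb^{1/4}n$ indices, so $|\mathrm{BER}(e)-\mathrm{BER}(e^\circ)|\le Cb^{1/4}$.

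Finally, $\mathrm{MSE}(e^\circ)=F(\mu)+o_P(1)$ and $\mathrm{BER}(e^\circ)=Q(\mu/2)+o_P(1)$. For small $b$, both deviations of $e$ are therefore at most $\eta$. So $J>b^2$ on the set whose closure is $\mathcal B$, and the lemma follows by continuity of $J$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:mse} and Theorem \ref{thm:ber}}
\emph{The image of the box meets the ellipsoid.} If the compact convex sets $G\mathcal K$ and $\mathcal E$ are disjoint, a hyperplane separates them, so $\max_{u\in\mathcal U}\min_{e\in\mathcal K}X\ge0$. By \eqref{eq:g2} and \eqref{eq:hit},
\[
\Prob[G\mathcal K\cap\mathcal E=\emptyset]\le2\,\Prob\Big[\max_{u\in\mathcal U}Y(e^\circ,u)\ge0\Big]\to0 .
\]

\emph{The image of $\mathcal B$ misses the ellipsoid.} We may assume $\mathcal B\neq\emptyset$. If $Ge\in\mathcal E$, then $X(e,u)\le0$ for all $u$. Since $Y$ is positively homogeneous in $u$, we obtain from \eqref{eq:g1}, \eqref{eq:miss} and Lemma~\ref{lem:stab} that
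\[
\Prob[G\mathcal B\cap\mathcal E\ne\emptyset]\le2\,\Prob\Big[\min_{e\in\mathcal B}Y(e,u^\circ)\le0\Big]\to0 .
\]

As $\mathcal E$ is a sublevel set of $L$, the first statement puts $G\widehat e$ in $\mathcal E$ for every minimizer $\widehat e$. The second then gives $\widehat e\notin\mathcal B$. Both bounds are uniform in the conditioned $\omega$, so by Lemma~\ref{lem:s} this holds w.p.a.1 unconditionally. Since $\eta$ was arbitrary, both theorems follow. \hfill$\square$

\section{Conclusion}\label{sec:concl}
The MSE and BER formulas for the BRO decoder follow from one geometric fact: a suitable ellipsoid is reached by the image of the box, and only by vectors that have the predicted errors. The scalar problem of \cite{source} describes this contact. In \eqref{eq:fp}, the second equation says that the ball attached to $e^\circ$ touches the ellipsoid, and the first says that changing the norm of the error does not bring the ball closer. The proof uses no limiting spectrum and no lower bound on the nonzero eigenvalues of the correlation matrix.

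\appendices
\section{Proof of Gordon's Inequality}\label{app:gordon}
This is the standard interpolation argument of Kahane \cite{kahane}; the factor $2$ arises as in \cite{toh}. Suppose first that $\mathcal S$ and $\mathcal U$ are finite. Let $X'=X+Z\nn e\nn u/\sqrt n$, where $Z\sim\mathcal N(0,1)$ and $Z,G,g,h$ are independent. The processes $X'$ and $Y$ have the same mean. At $(e,u),(e',u')$, the covariance of $X'$ minus that of $Y$ is
\[
\Gamma=\frac1n\big(\nn e\nn{e'}-\ip e{e'}\big)\big(\nn u\nn{u'}-\ip u{u'}\big)\ge0,
\]
and $\Gamma=0$ when $e=e'$.

Let $\chi:\R\to[0,1]$ be smooth and nonincreasing with bounded derivatives, and put $f(x)=\prod_e\big(1-\prod_u\chi(x_{eu})\big)$. Each factor is nonnegative and nondecreasing, so $\partial_{eu}\partial_{e'u'}f\ge0$ for $e\ne e'$. Let $W_\alpha=\E Y+\sqrt\alpha\,(X'-\E Y)+\sqrt{1-\alpha}\,(Y-\E Y)$. Gaussian integration by parts gives
\[
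\frac{d}{d\alpha}\E f(W_\alpha)=\frac12\sum_{e,u,e',u'}\Gamma\;\E\,\partial_{eu}\partial_{e'u'}f(W_\alpha)\ge0,\qquad0<\alpha<1 .
\]
So $\E f(X')\ge\E f(Y)$. Let $\chi$ tend pointwise to the indicator of $(-\infty,t]$, and note that $X'\le X$ when $Z\le0$. For every $t$ this gives
\[
\tfrac12\Prob\big[\min_e\max_uX\le t\big]\le\Prob\big[\min_e\max_uX'\le t\big]\le\Prob\big[\min_e\max_uY\le t\big].
\]
For compact sets, the values on finer and finer finite nets converge almost surely. The inequality passes to the limit at common continuity points of the distribution functions, and then to all $t$ by right continuity. This proves \eqref{eq:g1}. The same argument for $-X$ and $-Y$, with the roles of $e$ and $u$ exchanged, proves \eqref{eq:g2}. \hfill$\square$

\section{Scope of the Statement}\label{app:scope}
This appendix supports Remarks \ref{rem:basis} and \ref{rem:rank}. It is not used in the proof.

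\emph{The basis.} Take $m=n=T_p$ even, and let $R$ be block diagonal with blocks $\big(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\big)$, $0<r<1$. Reading $[R_\Delta]_{jj}$ in the antenna basis replaces the two eigenvalues $\nu_1\ne\nu_2$ by their average. This leaves the first equation in \eqref{eq:fp} unchanged. It changes $M(\mu_*,s_*)$ by a nonzero multiple of
\[
\theta_1(1-\theta_1)-\theta_2(1-\theta_2)=(\theta_1-\theta_2)(1-2p)\ne0 .
\]
Lemma~\ref{lem:scalar} applies to both readings, so they give different minimizers, neither depending on $n$. Only the eigenbasis reading can therefore be correct.

\emph{Ranks below $n/2$.} Let $k\ge1$, and suppose that \eqref{eq:scalar} has a minimizer at which the supremum is attained. Since $\partial_s^2D<0$, the implicit function theorem shows that both partial derivatives of $D$ vanish there, so \eqref{eq:fp} holds. The rank condition was used only to solve \eqref{eq:fp} and to define $s_1$. Both theorems thus hold for any rank, provided that the positive number $k/n-p(\mu_*)$ exceeds $n^{-1/8}$.

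Some such proviso is needed. Take $k=1$ and $a_1=1/n$. Then \eqref{eq:fp} reads $p=\theta_1/n$ and $\theta_1^2(\sigma_1^2+F/n)=\Upsilon^2$, which has a solution $\theta_1\in(0,1)$. So $\mu_*$ exists, is unique and tends to $0$, and $F(\mu_*)\to2$. However, $G[0,1]^n$ contains $[-\sqrt n/3,\sqrt n/3]$ w.p.a.1, and $\omega_1$ lies in this interval with probability bounded away from zero. In that event some minimizer has $\mathrm{MSE}\le1$.

\emph{The pilot ratio.} In \eqref{eq:scalar} one may replace $q$ by its limit $1/(\tau_p\rho_p)$, as \cite{source} does. This changes all $a_j$ and $\sigma_j$ by factors that tend to $1$ uniformly, so the resulting pair $(\mu_*,s_*)$ satisfies \eqref{eq:fp} up to errors $o(1)$. The proof is unchanged if $\epsilon$ tends to zero slowly enough that these errors are $o(\epsilon^2)$.

\end{document}
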